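# A Short Proof for Almost Optimal Randomized Multi-Agent Contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider hidden-action principal-agent problems with several agents, in which the principal privately recommends correlated actions and makes non-negative payments that depend on the recommendations. Cacciamani, Bernasconi, Castiglioni, and Gatti (2024) showed that, for finite instances given by explicit tables of rational numbers, a randomized contract within an additive $\varepsilon$ of the supremum can be found in time polynomial in the instance size and $\log(1/\varepsilon)$, both with and without private types. We give a shorter proof that covers the two cases at once. The algorithm is theirs: it solves one linear program in which payments are capped. The known analysis of the cap isolates the inducible action profiles, attaches an auxiliary linear program to each, and mixes the resulting solutions into the optimum of a relaxation. We replace all these steps with one application of Cramer's rule, to a polyhedron defined by the signs of an arbitrary near-optimal contract. The same argument computes the set of inducible action profiles in polynomial time.

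## 1 Introduction

Contract design asks how a *principal* should pay *agents* whose costly actions are hidden and can only be inferred from a random outcome. With a team of agents, the principal can gain from randomizing. They draw an action profile, tell each agent only their own action, and let payments depend on the whole profile. Cacciamani et al. (2024) showed that such *randomized contracts* can earn positive utility when no deterministic contract does. Their main algorithmic result is that, in finite and explicitly represented instances, an almost optimal randomized contract can be computed efficiently (their Theorem 3.1, and Theorem 6.1 for agents with private types).

The problem is nearly a linear program. Utilities become linear once each product of a probability and a payment is treated as a variable. However, the linearized problem can spend money on a profile that has probability zero, which no contract can do. The obstacle is real: the supremum may be approached only through ever larger payments on ever rarer profiles (Cacciamani et al., 2024, Proposition 3.2). Capping the payments restores an exact linear formulation, so the difficulty lies in showing that a cap with polynomially many bits loses little. This raises two questions:

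1. *Can the cap be justified directly, without solving a relaxation and then repairing its solution?*
2. *Can the profiles that a randomized contract may recommend be identified efficiently?*

### 1.1 Our Contributions

We answer both questions positively in the model of Cacciamani et al. (2024), where all sets are finite and the instance is listed explicitly.

Their proof has four steps. It restricts attention to the inducible profiles and shows that the uncapped program on these profiles is a relaxation. It then bounds the solution of one auxiliary linear program per inducible profile. Finally, it mixes these solutions into the relaxed optimum, with a weight that balances the resulting cap against the loss in utility. The construction is carried out a second time for the Bayesian setting.

Our proof uses none of these steps. We start from a genuine contract whose utility exceeds a simple fraction just below the supremum. The linearized constraints, together with this lower bound on the utility, form a homogeneous system. Any solution of such a system can be replaced by one with the same zero coordinates whose other coordinates have absolute value between $1$ and an explicit number $M$. Every payment is a ratio of two coordinates, so it is at most $M$.

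This proves both theorems with no additional assumption, and with a cap of the same order $2^{\mathrm{poly}(|I|)}/\varepsilon$ as in the original, where $|I|$ is the instance size (Theorem 3.1). Dropping the lower bound on the utility gives a polynomial-time test for inducibility (Corollary 4.1), a point that Cacciamani et al. leave unsettled. Their welfare guarantees for deterministic contracts are independent of these results, and we do not revisit them.

### 1.2 Related Works

We discuss the works that face the same obstacle, and the origin of our tools.

**Works on Single-Agent Contract Design.** Castiglioni et al. (2023a) compute almost optimal menus of randomized contracts. They already prove that payments bounded by $1/\varepsilon$ times an exponential function of the instance size suffice, and then apply the ellipsoid method. Gan et al. (2022) give a simpler algorithm for a more general model. They solve a convex relaxation and mix its optimum with mechanisms obtained by maximizing the probabilities of type-action pairs. Their method accommodates non-polyhedral strategy sets, which ours does not.

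**Works on Multi-Agent Contract Design.** Payments contingent on secret recommendations appear in Rahman and Obara (2010). Castiglioni et al. (2023b) study agents with individual outcomes, using a linear relaxation restricted to inducible actions. The closest work is Cacciamani et al. (2024), from which we take the model, the theorem, the capped linear program, and the conversion of its solutions into contracts. More recently, Bollini et al. (2026) bound payments in a task-assignment model, again through a convex combination of solutions.

**Works on Linear Inequalities.** Bounding a vertex by Cramer's rule is textbook material (Schrijver, 1986, Chapter 10). Rescaling a homogeneous system so that "positive" becomes "at least one" is also standard; see, e.g., Freund et al. (1985). Lemma 3.2 merely combines the two. Our contribution is the observation that, applied with a utility threshold, it replaces the whole repair argument. The condition "the expected payment is zero or the probability is nonzero" is also a Horn disjunctive linear relation, so the algorithm of Jonsson and Bäckström (1996) offers a different route to the threshold problem. We do not use it.

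## 2 Preliminaries

We work directly in the Bayesian model. There are a set $N$ of $n$ agents and a finite set $\Omega$ of outcomes. Agent $i$ has a finite set $A_i$ of actions and a finite set $\Lambda_i$ of types. We write $\mathcal A=\prod_i A_i$ and $\Lambda=\prod_i\Lambda_i$, and the subscript $-i$ removes agent $i$ from a profile.

The type profile $\lambda$ is drawn from a distribution $G$ on $\Lambda$. Agent $i$ bears cost $c_i^{\lambda_i}(a_i)\in[0,1]$ for action $a_i$. The action profile $a$ produces outcome $\omega$ with probability $F_a^\lambda(\omega)$, and the principal then earns $r_\omega\in[0,1]$. All these numbers are rational and listed explicitly, and $|I|$ denotes the bit length of the instance.

### 2.1 Contract Design

A *randomized contract* $(\mu,\pi)$ consists of distributions $\mu^\lambda$ on $\mathcal A$ and payments $\pi_a^{\lambda,i}(\omega)\ge 0$. When the agents report $\lambda$, the principal draws $a\sim\mu^\lambda$ and privately recommends $a_i$ to agent $i$. If outcome $\omega$ occurs, agent $i$ receives $\pi_a^{\lambda,i}(\omega)$.

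Utilities depend on the payments only through the products

$$x_a^{\lambda,i}(\omega)=\mu^\lambda(a)\,\pi_a^{\lambda,i}(\omega). \tag{1}$$

Indeed, the principal's utility is

$$V(\mu,x):=\sum_{\lambda\in\Lambda}\sum_{a\in\mathcal A}\sum_{\omega\in\Omega}G(\lambda)F_a^\lambda(\omega)\Big(r_\omega\,\mu^\lambda(a)-\sum_{i\in N}x_a^{\lambda,i}(\omega)\Big).$$

Suppose that the true types are $\lambda$, and that agent $i$ reports $\lambda_i'$, is recommended $a_i$, and plays $a_i'$, while the others are truthful and obedient. With $\lambda'=(\lambda_i',\lambda_{-i})$, the agent's unnormalized utility is

$$U_i(\lambda,\lambda_i',a_i,a_i'):=\sum_{a_{-i}}\Big(\sum_{\omega\in\Omega}F^\lambda_{(a_i',a_{-i})}(\omega)\,x^{\lambda',i}_{(a_i,a_{-i})}(\omega)-c_i^{\lambda_i}(a_i')\,\mu^{\lambda'}(a_i,a_{-i})\Big).$$

We regard $V$ and $U_i$ as linear forms in $(\mu,x)$. Following Cacciamani et al. (2024), a contract is *dominant-strategy incentive compatible* (DSIC) if

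$$\sum_{a_i\in A_i}U_i(\lambda,\lambda_i,a_i,a_i)\ \ge\ \sum_{a_i\in A_i}\max_{a_i'\in A_i}U_i(\lambda,\lambda_i',a_i,a_i')\qquad\forall i,\lambda,\lambda_i'. \tag{2}$$

Let $\mathrm{OPT}$ be the supremum of the principal's utility over DSIC contracts. A DSIC contract is *$\varepsilon$-optimal* if its utility is at least $\mathrm{OPT}-\varepsilon$.

Paying nothing and recommending to each agent a cheapest action for their reported type is DSIC. Since rewards lie in $[0,1]$ and payments are non-negative, it follows that $0\le\mathrm{OPT}\le1$. In particular, only $\varepsilon<1$ is of interest.

**Remark 2.1.** The non-Bayesian model is the case in which every $\Lambda_i$ is a singleton. Each term on the left of (2) is then at most the corresponding term on the right. Hence (2) holds exactly when no deviation from any recommendation is profitable, which is the incentive constraint of that model.

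### 2.2 Linear Programming

We use two classical facts.

- **(F1)** A nonempty polyhedron contained in $\mathbb R^d_{\ge0}$ has a vertex, that is, a point at which $d$ linearly independent defining constraints are tight (Bertsimas and Tsitsiklis, 1997, Chapter 2).
- **(F2)** For a feasible rational linear program with bounded objective, an optimal rational solution can be computed in time polynomial in its bit length (Khachiyan, 1979; Schrijver, 1986).

## 3 Computing Almost Optimal Randomized Contracts

In this section, we first write the capped linear program and then show that an explicit cap loses at most $\varepsilon$.

### 3.1 The Capped Linear Program

We add variables $z$ for the maxima in (2), and a variable $t$ for the total probability mass. Consider the following homogeneous system in $(\mu,x,z,t)$:

$$
\begin{aligned}
&\sum_{a_i\in A_i}U_i(\lambda,\lambda_i,a_i,a_i)\ge\sum_{a_i\in A_i}z_i(\lambda,\lambda_i',a_i) &&\forall i,\lambda,\lambda_i',\\
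&z_i(\lambda,\lambda_i',a_i)\ge U_i(\lambda,\lambda_i',a_i,a_i') &&\forall i,\lambda,\lambda_i',a_i,a_i',\\
&\sum_{a\in\mathcal A}\mu^\lambda(a)=t &&\forall\lambda,\\
&\mu\ge0,\quad x\ge0.
\end{aligned}\tag{3}
$$

For $M>0$, the program $\mathrm{LP}(M)$ maximizes $V(\mu,x)$ subject to (3), $t=1$, and

$$x_a^{\lambda,i}(\omega)\le M\mu^\lambda(a)\qquad\forall i,\lambda,a,\omega. \tag{4}$$

The first lemma records the change of variables. Its routine proof is in Appendix A.

**Lemma 3.1.**

1. *Every DSIC contract $(\mu,\pi)$ gives a solution $(\mu,x,z,1)$ of (3), with $x$ defined by (1).*
2. *Let $(\mu,x,z,1)$ be feasible for $\mathrm{LP}(M)$. Set $\pi_a^{\lambda,i}(\omega)=x_a^{\lambda,i}(\omega)/\mu^\lambda(a)$ if $\mu^\lambda(a)>0$, and $\pi_a^{\lambda,i}(\omega)=0$ otherwise. Then $(\mu,\pi)$ is a DSIC contract with utility $V(\mu,x)$ and payments at most $M$.*

Let $d$ be the number of variables in (3), and let $D$ be the product of the denominators of all numbers listed in the instance. The instance lists $|\Lambda||\mathcal A||\Omega|$ probabilities and at least $n$ costs. Therefore $d$, $\log D$, and the number of constraints are polynomial in $|I|$.

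Up to sign, every nonzero coefficient in (3) or in $V$ is one of

$$1,\qquad F_a^\lambda(\omega),\qquad c_i^{\lambda_i}(a_i),\qquad G(\lambda)F_a^\lambda(\omega),\qquad G(\lambda)\sum_{\omega}F_a^\lambda(\omega)r_\omega .$$

Thus *every coefficient is an integer multiple of $1/D$ lying in $[-1,1]$.*

### 3.2 Choosing the Cap

The only tool we need says that a solution of a homogeneous system can be made well scaled without changing its signs.

**Lemma 3.2.** *Let $q,D\ge1$, and let $B$ be an integer matrix with $d$ columns. Suppose that its entries have absolute value at most $D$, except possibly in one row, where they have absolute value at most $qD$. If $y\in\mathbb R^d$ satisfies $By\ge0$, then there is $w\in\mathbb R^d$ with $Bw\ge0$ such that, for every $j$, $\operatorname{sign}w_j=\operatorname{sign}y_j$ and*

$$w_j=0\qquad\text{or}\qquad 1\le|w_j|\le q(dD)^d.$$

Intuitively, we scale $y$ until its nonzero coordinates have absolute value at least one, impose this as a constraint, and move to a vertex. Appendix A gives the details. The main result now follows.

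**Theorem 3.1.** *Consider a finite, explicitly represented rational instance, Bayesian or not. Let $\varepsilon\in(0,1)$, $q=\lceil1/\varepsilon\rceil$, and $M=q(dD)^d$. Then $\mathrm{LP}(M)$ has value at least $\mathrm{OPT}-\varepsilon$. Consequently, an $\varepsilon$-optimal randomized contract, with payments at most $M$, can be computed in time polynomial in $|I|$ and $\log(1/\varepsilon)$.*

*Proof.* Let $k=\lceil q\cdot\mathrm{OPT}\rceil-1$. Then $|k|\le q$ and

$$\mathrm{OPT}-\varepsilon\le k/q<\mathrm{OPT}.$$

By the definition of the supremum, some DSIC contract has utility at least $k/q$. By Lemma 3.1, it gives a point $y=(\mu,x,z,1)$ that satisfies (3) and

$$qV(\mu,x)\ge kt. \tag{5}$$

Write each equation of (3) as two inequalities, and multiply (3) and (5) by $D$. The resulting system has the form required by Lemma 3.2, with (5) as the exceptional row. Let $w=(\bar\mu,\bar x,\bar z,\bar t)$ be the solution that the lemma provides. Then $\bar t>0$, and $w$ satisfies the cap (4):

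- If $\mu^\lambda(a)>0$, then $\bar\mu^\lambda(a)\ge1$, so $\bar x_a^{\lambda,i}(\omega)\le M\le M\bar\mu^\lambda(a)$.
- If $\mu^\lambda(a)=0$, then $x_a^{\lambda,i}(\omega)=0$ by (1), so $\bar x_a^{\lambda,i}(\omega)=0$.

Since (3), (4), and (5) are homogeneous, $w/\bar t$ is feasible for $\mathrm{LP}(M)$ and has value at least $k/q\ge\mathrm{OPT}-\varepsilon$.

The objective of $\mathrm{LP}(M)$ is at most $1$. Its bit length is polynomial in $|I|$ and $\log(1/\varepsilon)$, because $\log M=\log q+d\log(dD)$. We solve it by (F2), and convert the solution into a contract by Lemma 3.1. ∎

**Remark 3.1.** The integer $k$ and the point $y$ appear only in the analysis. The algorithm needs neither, because $M$ depends only on $d$, $D$, and $q$.

## 4 Computing the Inducible Action Profiles

A profile $a$ is *inducible* at $\lambda$ if $\mu^\lambda(a)>0$ in some DSIC contract. These profiles played no role above. However, Lemma 3.2 preserves supports, so it also lets us find them.

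**Corollary 4.1.** *In a finite, explicitly represented rational instance, $a$ is inducible at $\lambda$ if and only if $\mu^\lambda(a)>0$ at some feasible point of $\mathrm{LP}\big((dD)^d\big)$. Hence all inducible profiles can be computed in time polynomial in $|I|$.*

*Proof.* The "if" direction is the second part of Lemma 3.1. Conversely, take a DSIC contract with $\mu^\lambda(a)>0$, and apply Lemma 3.2 with $q=1$ to its solution of (3), this time without (5). As in the proof of Theorem 3.1, the point $w/\bar t$ is feasible for $\mathrm{LP}\big((dD)^d\big)$, and $\bar\mu^\lambda(a)>0$.

It therefore suffices to maximize $\mu^\lambda(a)$ over this feasible region for each pair $(\lambda,a)$. The region is nonempty, since it contains the zero-payment contract of Section 2.1, so (F2) applies. ∎

## A Proofs Omitted from Section 3

**Proof of Lemma 3.1.** For the first part, set $z_i(\lambda,\lambda_i',a_i)=\max_{a_i'}U_i(\lambda,\lambda_i',a_i,a_i')$. The first line of (3) is then (2), and the other lines are immediate.

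For the second part, the last two lines of (3), with $t=1$, make each $\mu^\lambda$ a distribution. The bounds $0\le x_a^{\lambda,i}(\omega)\le M\mu^\lambda(a)$ give $0\le\pi_a^{\lambda,i}(\omega)\le M$. They also force $x_a^{\lambda,i}(\omega)=0$ whenever $\mu^\lambda(a)=0$. Hence (1) holds in every coordinate, and the contract has utility $V(\mu,x)$. The first two lines of (3) imply (2). ∎

**Proof of Lemma 3.2.** By negating coordinates of $y$ together with the corresponding columns of $B$, we may assume $y\ge0$. Consider the polyhedron

$$P=\big\{w\in\mathbb R^d:\ Bw\ge0,\quad w_j\ge1\text{ if }y_j>0,\quad w_j=0\text{ if }y_j=0\big\}.$$

It lies in $\mathbb R^d_{\ge0}$ and contains every sufficiently large multiple of $y$. By (F1), it has a vertex $w$. Only the upper bound on the coordinates of $w$ remains to be shown.

The vertex solves a nonsingular $d\times d$ system $B'w=b$, where $b\in\{0,1\}^d$ and each row of $B'$ is a row of $B$ or a unit vector. Let $B'_j$ be $B'$ with column $j$ replaced by $b$. The entries of $B'_j$ have absolute value at most $D$, except in at most one row, where the bound is $qD$. Each of the $d!$ terms of $\det B'_j$ takes one entry from each row. Since $\det B'$ is a nonzero integer, Cramer's rule gives

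$$w_j=\frac{|\det B'_j|}{|\det B'|}\le d!\,qD^d\le q(dD)^d.\qquad∎$$
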